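# CONTINUOUS THOUGHTS NEED DISCRETE DECISIONS: THE EXACT COST OF TREE SEARCH WITHOUT DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer can execute depth-first search over continuous thoughts if rewards are separated by a gap and an interface decodes part of every prediction to a discrete value. We ask whether search survives when both provisions are removed. On a $C$-ary tree of depth $H$, we require only a path whose choices are all within a fixed tolerance of the best. Greedy descent finds one with $H$ expansions. We prove that a deterministic reasoner that decodes only its final answer, and always succeeds, must receive $C^H-1$ real numbers. This is exactly the cost of expanding the whole tree. The bound holds at infinite precision, for every continuous architecture and every continuous source of observations, including one that answers superposed queries. With $k$ decodings, where $k$ divides $H$, the optimal cost is exactly $k(C^{H/k}-1)$. More generally, one topological invariant determines the cost of any task up to a single scalar observation. On random trees, even randomized reasoners need $e^{\Omega(H/L)}$ steps if their thoughts are $L$-Lipschitz in the rewards. Finally, the exponential gap disappears for continuous functions of unrestricted inputs: $D$ queries with decoding can be replaced exactly by $8D^5$ queries without it.

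## 1 INTRODUCTION

Latent reasoning replaces the tokens of a chain of thought by vectors that are fed back without rounding (Hao et al., 2025). Search is a leading motivation, because one vector can hold several candidates at once (Zhu et al., 2025). On this view, discrete tokens are a bottleneck that a better reasoner would avoid.

Anonymous (2027) asks whether a Transformer can run tree search over such vectors without an outside controller, and constructs one that does. The construction has two provisions. Its guarantee ends at the first near tie between rewards. Its interface also rounds node embeddings at every step before calling the *front end*, the module that supplies candidates and rewards. We call a discontinuous operation of this kind a *decoding*. That work leaves open whether discretization is necessary, which leads to our question:

*Can continuous thoughts alone search a tree efficiently? If they cannot, how much decoding is needed?*

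A continuous map cannot always commit to one of two nearly tied children. This alone proves little. The reasoner could carry both children, query their superposition, prune later, and let a final decoding settle what remains. Near a tie either child is acceptable, and the entire answer has only $H\log_2 C$ bits. We show that, in the worst case, no such strategy saves even one real number over exhaustive search.

**Contributions.**

- **(C1) Exact cost of search** (Theorem 1). We determine the trade-off between decodings and front-end calls. With one decoding, exhaustive search is optimal. Polynomial cost requires $\Omega(H/\log H)$ decodings.
- **(C2) A law for arbitrary tasks** (Theorem 2). If a reasoner receives $Q_1,\dots,Q_k$ real numbers between successive decodings, then $\prod_j(Q_j+1)$ must be at least the Schwarz genus of the task. For a suitable front end, this condition is sufficient up to one extra scalar.
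- **(C3) Substitutes for decoding** (Theorems 3 and 4). We bound what a few decoded bits, a short random seed or finite precision can achieve. We also prove an exponential average-case bound for stable reasoners.
- **(C4) When decoding can be removed** (Theorem 5). For continuous functions on product domains, decoding gives at most a polynomial advantage. Under a promise on the input, its advantage is exponential even for a one-bit answer.

**Related work.** Positive results for continuous thoughts on graphs and programs concern symbolic inputs (Zhu et al., 2025; Li et al., 2026), where our obstruction vanishes. Known limitations concern stochastic decoding (Xu & Sato, 2025), accumulated noise (Zou et al., 2026), or storing many branches in one vector (arXiv:2612.26327; arXiv:2612.32386). Theorem 1 allows unlimited memory and has no noise, and the competing discrete algorithm is deterministic and stores one branch. Hertrich & Sering (2024) ask whether comparisons can be eliminated from algorithms in favor of ReLU networks, and arXiv:2612.21167 does so for linear optimization over integral polytopes. Such networks read their entire input, which here is exponentially large.

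Our topological tools are classical. The difficulty of a single continuous decision is known as metastability (Marino, 1981; Lamport, 2012). Smale (1987) used the genus of Schwarz (1966) to bound branching in algorithms. Lemma A.1 is a version of a fibre inequality for Urysohn width (Gromov, 1988; Balitskiy & Berdnikov, 2022), and Lemma B.1 is a tree version of the theorem of Knaster et al. (1929). The closest algorithmic result is due to Krieg et al. (2024), who approximate a vector in $\mathbb R^n$ with $O(\log n)$ adaptive continuous measurements. Theorem 2(b) adapts their method. Theorem 4(a) uses a packing argument in the style of Hardt & Talwar (2010). Theorem 5(a) builds a continuous version of the certificate argument of Blum & Impagliazzo (1987).

## 2 SETTING

### 2.1 Reasoners and decodings

A reasoner learns about an instance $x$ only through the front end. A *call* submits a thought $z\in\mathbb R^d$ and receives a response $g(x,z)\in\mathbb R^m$.

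**Assumption 1 (Continuous front end).** The map $g$ is jointly continuous.

The front end may inspect the whole instance, respond to mixtures of nodes, and be designed together with the reasoner.

**Phases.** A reasoner works in a bounded number of *phases*. Before phase $j$, an arbitrary function of all earlier responses fixes two things: the number $T_j$ of calls, and continuous maps that produce each thought from the preceding responses of that phase. After the last phase, an arbitrary function of all responses gives the answer. Each phase thus ends in one decoding. Reasoners are deterministic unless a random seed is mentioned. We define

$$\text{capacity}:=\sup_x\ \prod_j (mT_j+1).$$

**Architectures.** A Transformer with softmax attention, continuous activations and unrounded feedback runs within one phase, whatever its size, weights or training. Computation between calls is free. A decoding may emit any number of tokens or round the whole context. The interface of Anonymous (2027) decodes at every step. A reasoner that may end a phase early is also covered: run the phase to its maximum length and let the decoding discard the extra responses.

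### 2.2 The lookup front end

Our upper bounds use a continuous version of table lookup. Each node $u$ has a *record* $x_u\in\mathbb R^m$ and a unit embedding $a_u$, with $\langle a_u,a_v\rangle\le 1/2$ for $u\ne v$. Write $t_+=\max\{t,0\}$ and set

$$\varphi_u(z):=\frac{\big(\langle z,a_u\rangle-\tfrac{\sqrt3}{2}\|z\|_2\big)_+}{1-\tfrac{\sqrt3}{2}},\qquad g(x,z):=\sum_u\varphi_u(z)\,x_u .$$

A thought *touches* $u$ if $\varphi_u(z)>0$. Since $\|a_u+a_v\|_2\le\sqrt3$, Cauchy–Schwarz shows that a thought touches at most one node. In particular, $g(x,wa_u)=wx_u$ for $w\ge0$.

## 3 DECODING IS NECESSARY

The first $H$ selections of reward-ordered depth-first search follow the best child at each level. We study a relaxation of this first descent.

**Setting 1 (Near-greedy search).** Fix a complete $C$-ary tree of depth $H$, with $C\ge2$, and a tolerance $\gamma>0$. An instance $r$ assigns a real reward $r_v$ to each nonroot node. Let $M_v$ be the largest reward among $v$ and its siblings. Node $v$ is *good* if $r_v>M_v-\gamma$. A leaf is *$\gamma$-greedy* if every nonroot node on its path is good, and $G_\gamma(r)$ is the number of such leaves. A reasoner succeeds if it outputs one. For the lookup front end, the record of an internal node consists of the $C-1$ reward differences between its other children and its first child. Leaf records are zero.

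**Theorem 1 (Exact cost of search).** *Under Setting 1 and Assumption 1:*

- *(a) Lower bound. If $G_\gamma(r)$ exceeds the capacity of a reasoner, then the reasoner fails on some $r'$ with $\|r'-r\|_\infty\le\gamma$. In particular, a reasoner that always succeeds has capacity at least $C^H$.*
- *(b) Optimal trade-off. A reasoner that always succeeds with at most $k$ decodings makes at least*
$$\frac{k\,(C^{H/k}-1)}{m}$$
*calls on some instance. If $k$ divides $H$, this number is attained with the lookup front end, where $m=C-1$.*
- *(c) Typical trees. Fix $\gamma\in(0,1]$ and draw $r$ from the noisy binary environment of Anonymous (2027), recalled in Appendix B. With probability tending to one as $H\to\infty$, every reasoner of capacity at most $(1+\gamma^2/32)^H$ fails on some $r'$ with $\|r'-r\|_\infty\le\gamma$.*

For the lookup front end, the optimum at $k=1$ is the number of internal nodes, and the optimum at $k=H$ is $H$. Exhaustive search and greedy descent are therefore the two ends of one optimal family. For any front end with polynomially many output coordinates, a polynomial number of calls requires $k=\Omega(H/\log H)$. Part (a) also shows that a larger set of acceptable answers nearby makes the bound stronger, because the reasoner must choose among them.

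## 4 THE COST OF AN ARBITRARY TASK

We now identify the quantity behind the number $C^H$.

**Setting 2 (Tasks and genus).** A task consists of a nonempty compact metric space $K$ of instances and an open cover $(U_\alpha)_{\alpha\in A}$. Answer $\alpha$ is valid for $x$ if $x\in U_\alpha$. An open set $O\subseteq K$ is *resolved* if some locally constant map $\sigma:O\to A$ gives a valid answer at every point. For $Y\subseteq K$, let $\chi(Y)$ be the least number of resolved sets that cover $Y$. The *genus* of the task is $\chi(K)$.

**Theorem 2 (Capacity and genus).** *Under Setting 2:*

- *(a) For every continuous front end, a reasoner that always gives a valid answer has capacity at least $\chi(K)$.*
- *(b) If $\prod_{j=1}^k(Q_j+1)\ge\chi(K)$, then some continuous scalar-valued front end admits a reasoner that always gives a valid answer, with phases of $Q_1,\dots,Q_k,1$ calls.*

In this accounting, a phase that receives $Q$ real numbers is worth one choice among $Q+1$ alternatives. Dimensions add within a phase, and the resulting factors multiply across phases. If $K$ is finite, then $\chi(K)=1$, which explains why analyses of symbolic inputs meet no such obstruction.

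## 5 SUBSTITUTES FOR DECODING

A *$b$-bit reasoner* appends a bit to its context at each of $b$ predetermined moments. Each bit is an arbitrary function of the context. For fixed values of the bits, every thought is a continuous function of all earlier responses. An unrestricted final decoding gives the answer.

### 5.1 Few bits, short seeds and finite precision

**Theorem 3 (Limits of three substitutes).** *Under Setting 1 and Assumption 1, consider reasoners with $T$ calls.*

- *(a) Decoded bits. A $b$-bit reasoner that always succeeds satisfies $2^b mT\ge C^H-1$. For $C=2$ and $b\le H$, the lookup front end permits $T=2^{H-b}+b-1$.*
- *(b) Random bits. Suppose a one-phase reasoner uses a seed with $M$ values and $M(MmT+1)<C^H$. Then on some instance every seed fails. Conversely, for $\delta\in(0,1/2]$, one phase of $H$ lookup calls with $O_C(H\log(H/\delta))$ random bits succeeds on each instance with probability at least $1-\delta$.*
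- *(c) Finite precision. Suppose a one-phase reasoner has $mT<C^H-1$, and its vector of responses is $L$-Lipschitz in $r$ for the sup norms. Suppose it succeeds whenever all rewards lie in $\eta\mathbb Z\cap[-1,1]$, even if that vector is perturbed by at most $\nu$ in sup norm before decoding. If $\gamma+2\eta\le1$, then $L>2\nu/\eta$.*

Thus a polynomial-cost reasoner needs $\Omega(H)$ bits, whether it decodes them or draws them at random. A deterministic one-phase reasoner can exploit finite precision only by amplifying a change in the last input digit to the size of its decoding margin.

### 5.2 Random trees

The preceding lower bounds concern worst-case instances. For stable reasoners, an exponential bound also holds on average and with unlimited randomness.

**Setting 3 (Stable search).** In the tree of Setting 1, draw independent standard Gaussian rewards. A leaf is a *goal* if the mean reward on its path is at least $1/2$. A reasoner *reaches* leaf $\ell$ if one of its $T$ thoughts is within Euclidean distance $1/4$ of $a_\ell$. It may use any seed independent of $r$. A $b$-bit reasoner is *$L$-stable* if, for each seed and each fixed value of the bits, every thought is $L$-Lipschitz in $r$, from the sup norm to the Euclidean norm.

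**Theorem 4 (Average-case separation).** *Under Setting 3:*

- *(a) For every front end and $L\ge1$, an $L$-stable $b$-bit reasoner reaches a goal with probability at most $2^bT\,e^{-H/(32L)}$.*
- *(b) With the lookup front end and $T=H+1$, a $0$-stable reasoner with $b=H\lceil\log_2C\rceil$ reaches a goal with probability $1-o(1)$. With $b=0$, a $(4C^2H/\delta)$-stable reasoner does so with probability at least $1-\delta-o(1)$.*

Without decoded bits, the sensitivity needed for polynomial search is therefore $H$, up to a logarithmic factor. Anonymous (2027, Theorem 4) obtains a horizon-independent training tolerance under raw feedback when the Transformer is contractive. Suppose the whole loop is contractive: each new context column is $L_0$-Lipschitz in the context for the maximum column norm, with $L_0<1$, and $L_1$-Lipschitz in $r$. Induction then gives $L\le L_1/(1-L_0)$. For fixed $L_0$ and $L_1$, such a loop needs exponentially many steps or $\Omega(H)$ decoded bits.

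## 6 WHEN CONTINUOUS THOUGHTS SUFFICE

Near-greedy search has many valid answers. We now consider tasks that ask for one number.

**Setting 4 (Evaluation).** Use the lookup front end on a finite node set $\mathcal V$. Each record ranges over a nonempty compact set $X_u\subset\mathbb R^m$. Instances form a compact set $K\subseteq\prod_uX_u$, and the target is a continuous function $f:K\to\mathbb R$. The problem is *total* if $K=\prod_uX_u$.

**Theorem 5 (Removing decoding).** *Under Setting 4:*

- *(a) Total problems. Suppose a reasoner with any number of decodings computes a total $f$ within error $\varepsilon\ge0$, using at most $D\ge1$ calls. Then a one-phase reasoner with a continuous output map computes $f$ within error $3\varepsilon$, using at most $8D^5$ calls.*
- *(b) Promise problems. On the tree of Setting 1, there is a $\{0,1\}$-valued problem that is solved exactly by $H+1$ calls with decoding. Every one-phase reasoner with error below $1/2$ needs at least $C^H$ calls.*

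Part (a) preserves exact computation, needs no gap condition, and does not depend on the number of nodes. A superpolynomial advantage in exact computation thus requires a choice among valid answers or a promise relating the records. Search guided by a heuristic typically has both.

## 7 CONCLUSION AND LIMITATIONS

**Conclusion.** Without intermediate decoding, deterministic search that is correct on every instance must be exhaustive (Theorem 1). The genus of a task measures how much decoding it needs (Theorem 2). Short seeds and finite precision offer limited relief, and stable reasoners also fail on random trees (Theorems 3 and 4). For total evaluation problems, decoding can be removed at polynomial cost (Theorem 5).

**Limitations.** The failures in Theorem 1 can have probability zero under a continuous reward distribution. Theorems 3(b) and 4(b) show that enough randomness, or enough sensitivity on random inputs, gives efficient search with high probability. Discontinuous components such as hard attention count as decodings in our model. Our upper bounds count calls and do not bound Transformer size or training cost. We do not know the optimal exponent in Theorem 5(a).

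## GUIDE TO THE APPENDICES

Appendix A proves Theorem 2. Appendix B computes the genus of tree search and proves Theorem 1. Appendix C proves Theorems 3 and 4, and Appendix D proves Theorem 5. We use Brouwer's fixed-point theorem and Tietze's extension theorem. The other two external results are stated where they are applied.

## A CAPACITY AND GENUS

Each $U_\alpha$ is resolved, so $\chi(K)$ is finite by compactness. Open subsets of resolved sets are resolved, and so are disjoint unions of resolved sets.

**Lemma A.1 (Fibre inequality).** *For nonempty closed $Y\subseteq K$ and continuous $\Phi:K\to\mathbb R^Q$,*
$$\chi(Y)\le(Q+1)\max_{y\in\Phi(Y)}\chi\big(Y\cap\Phi^{-1}(y)\big).$$

*Proof.* The case $Q=0$ is immediate, so let $Q\ge1$ and let $n$ be the maximum. For each $y\in\Phi(Y)$, choose resolved sets $O_{y,1},\dots,O_{y,n}$ covering $Y\cap\Phi^{-1}(y)$. The set
$$W_y:=\mathbb R^Q\setminus\Phi\Big(Y\setminus\bigcup_lO_{y,l}\Big)$$
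is open and contains $y$. By compactness, there is $\eta>0$ such that every cube of side $\eta$ meeting $\Phi(Y)$ lies in some $W_y$.

For $i\in\{0,\dots,Q\}$, translate the grid of side $\eta$ by $i\eta/(Q+1)$ in every coordinate. Its open cubes are pairwise disjoint. Each coordinate of a point lies on a grid boundary for at most one $i$, so these $Q+1$ families cover $\mathbb R^Q$. Let $\mathcal P_i$ consist of the cubes of grid $i$ that meet $\Phi(Y)$. For each such cube $P$, choose $y(P)$ with $P\subseteq W_{y(P)}$. The sets
$$O'_{i,l}:=\bigcup_{P\in\mathcal P_i}\big(\Phi^{-1}(P)\cap O_{y(P),l}\big)$$
are disjoint unions of resolved sets, hence resolved.

If $x\in Y$, then $\Phi(x)$ lies in some $P\subseteq W_{y(P)}$. By the definition of $W_{y(P)}$, we have $x\in O_{y(P),l}$ for some $l$. Thus the $(Q+1)n$ sets $O'_{i,l}$ cover $Y$. □

**Proposition A.2 (List bound).** *Suppose a reasoner outputs at most $n$ answers, and on every $x\in K$ at least one is valid. Then on some instance its phase lengths satisfy $n\prod_j(mT_j+1)\ge\chi(K)$.*

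*Proof.* For a history $h$ of completed phases, let $K_h$ be the set of instances that produce it. The history fixes the maps of the next phase. By Assumption 1 and induction over calls, running those maps on $x$ gives a continuous response vector $\Phi_h(x)\in\mathbb R^{mT_j}$. Since $K_{(h,y)}=K_h\cap\Phi_h^{-1}(y)$, all sets $K_h$ are closed.

Start with the empty history. At each phase, Lemma A.1 supplies $y$ with $K_{(h,y)}\ne\varnothing$ and
$$\chi(K_h)\le(mT_j+1)\,\chi(K_{(h,y)}).$$
At the final history $h$, all instances in $K_h$ receive the same list. The corresponding sets $U_\alpha$ cover $K_h$, so $\chi(K_h)\le n$. Multiplying the inequalities proves the claim. □

**Proof of Theorem 2.** Part (a) is Proposition A.2 with $n=1$.

For (b), put $I:=\prod_j\{0,\dots,Q_j\}$. Cover $K$ by resolved sets $O_c$, $c\in I$, some possibly empty, with answer maps $\sigma_c$. Let $(\psi_c)$ be a continuous partition of unity with $\{\psi_c>0\}\subseteq O_c$. On the compact set $Z_c:=\{\psi_c\ge1/|I|\}$, the map $\sigma_c$ takes finitely many values. Number these values by integers and extend the resulting continuous function to $\theta_c:K\to\mathbb R$.

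The *mass* of a prefix of an index is the sum of $\psi_c(x)$ over its completions $c$. Use the lookup front end whose records are these finitely many masses and the values $\theta_c(x)$. It is continuous.

Begin with the empty prefix, of mass one. In phase $j$, read the masses of $Q_j$ of the current prefix's $Q_j+1$ extensions. Obtain the last mass by subtraction and keep a heaviest extension. After $k$ phases, the chosen index $c$ has $x\in Z_c$. One more call reads $\theta_c(x)$, which identifies a valid answer. □

## B THE GENUS OF TREE SEARCH

For a finite rooted tree, let $\mathcal S$ be the product, over internal nodes, of the probability simplices on their children. A point $p\in\mathcal S$ gives a weight $p_v$ to every nonroot node. For a leaf $\ell$, let $U_\ell$ be the set of $p$ whose weights on the path to $\ell$ are all positive. These open sets cover $\mathcal S$.

**Lemma B.1.** *The genus of this task equals the number of leaves.*

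*Proof.* The sets $U_\ell$ give the upper bound. For the lower bound, let resolved sets $O_1,\dots,O_n$ cover $\mathcal S$, with answer maps $\sigma_i$. Put $V_\ell:=\bigcup_i\sigma_i^{-1}(\ell)$. These sets are open, cover $\mathcal S$, and satisfy $V_\ell\subseteq U_\ell$. Each point lies in at most $n$ of them. It suffices to find a point lying in all of them.

Set $\psi_\ell(p):=\min\{1,\operatorname{dist}(p,\mathcal S\setminus V_\ell)\}$, where the distance to the empty set is infinite. Let $\Psi_v$ be the sum of $\psi_\ell$ over the leaves in the subtree of $v$. Then $\Psi_{\rm root}>0$ everywhere, and $p_v=0$ implies $\Psi_v(p)=0$.

For a child $v$ of a node $u$ with $c_u$ children, define
$$e_v:=\big(\Psi_u/c_u-\Psi_v\big)_+,\qquad E_u:=\sum_{v\text{ child of }u}e_v,\qquad F(p)_v:=\frac{p_v+e_v}{1+E_u}.$$
As in Nash (1951), $F$ maps $\mathcal S$ continuously to itself and so has a fixed point $p$. At this point, $p_vE_u=e_v$ for every child $v$ of $u$.

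Suppose $E_u>0$. Then some child has $\Psi$ below the average $\Psi_u/c_u$, so another child $v$ has $\Psi_v>\Psi_u/c_u\ge0$. For that child, $e_v=0$. Hence $p_v=0$ and $\Psi_v=0$, a contradiction.

Thus $E_u=0$ for every $u$, which forces $\Psi_v=\Psi_u/c_u$ for every child. Descending from the root gives $\psi_\ell(p)>0$ for every leaf. □

**Proposition B.2.** *Under Setting 1 and Assumption 1, fix $r$. Suppose that on every $r'$ with $\|r'-r\|_\infty\le\gamma$, a reasoner outputs at most $n$ leaves, one of which is $\gamma$-greedy. Then on one such instance, $n\prod_j(mT_j+1)\ge G_\gamma(r)$.*

*Proof.* Consider the subtree reached from the root through good nodes of $r$. Every internal node has a good child, so this subtree has exactly $G_\gamma(r)$ leaves. Let $\mathcal S$ be its product of simplices. For each nonroot node $v$ of the subtree, put
$$r_v(p):=M_v-\gamma+\gamma\,\frac{p_v}{\max_{v'}p_{v'}},$$
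where $M_v$ is computed from $r$, and $v'$ ranges over $v$ and its siblings in the subtree. Leave all other rewards unchanged.

The map $p\mapsto r(p)$ is continuous. Both $r_v$ and $r_v(p)$ lie in $[M_v-\gamma,M_v]$, so $\|r(p)-r\|_\infty\le\gamma$. Every sibling maximum is preserved. Consequently, a nonroot node of the subtree is good in $r(p)$ exactly when $p_v>0$, and its siblings outside the subtree are still not good. The $\gamma$-greedy leaves of $r(p)$ are therefore exactly the leaves $\ell$ of the subtree with $p\in U_\ell$.

Apply Proposition A.2 and Lemma B.1 to the continuous front end $(p,z)\mapsto g(r(p),z)$. □

**Proof of Theorem 1.** *(a)* Use Proposition B.2 with $n=1$, and note that $G_\gamma(0)=C^H$.

*(b)* On some instance, $\prod_{j\le k}(mT_j+1)\ge C^H$, with unused phases given length zero. Put $T=\sum_jT_j$. The arithmetic–geometric mean inequality gives $(1+mT/k)^k\ge C^H$, which is the lower bound.

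For the upper bound, each phase starts at a current node and looks up every node of its subtree at distance less than $H/k$. This takes $(C^{H/k}-1)/(C-1)$ calls. The decoding then follows best children for $H/k$ levels.

*(c)* In that environment, sibling pairs are independent. One uniformly chosen sibling has utility $N(1,\sigma^2)$ and the other has an independent utility $N(0,\sigma^2)$, where $\sigma>0$ depends on the level and on $H$. Write $F_i$ and $f_i$ for the distribution function and density of $N(i,\sigma^2)$. A utility $y$ gives the reward $F_0(y)+F_1(y)-1$.

At the reward corresponding to $y$, the sibling with mean $i$ has reward density $f_i(y)/(f_0(y)+f_1(y))$. Reward zero corresponds to $y=1/2$. So the first sibling has density at least $1/2$ on $(0,1)$, and the second has density at least $1/2$ on $(-1,0)$. With probability at least $q:=\gamma^2/16$, their rewards lie in $(0,\gamma/2)$ and $(-\gamma/2,0)$, and then both are good.

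Hence $G_\gamma(r)$ stochastically dominates the size $Z_H$ of generation $H$ in a Galton–Watson process with two children with probability $q$, and one otherwise. For bounded offspring with mean $\mu>1$, the ratio $Z_H/\mu^H$ converges almost surely to a limit that is positive on survival (Kesten & Stigum, 1966). Here survival is certain and $\mu=1+q$. Thus $\mathbb P(Z_H>(1+q/2)^H)\to1$, and (a) applies. □

## C SUBSTITUTES FOR DECODING

**Lemma C.1 (Weighted descent).** *Fix $t>0$ and offsets $\xi_v\in\mathbb R$. Let $\Delta_v$ be $r_v+\xi_v$ minus the largest such value among the other siblings of $v$. Put $w_{\rm root}=1$, and $w_v=\min\{w_u,(\Delta_v)_+/t\}$ for each child $v$ of $u$. With the lookup front end, one phase can produce the thoughts*
$$z_j=\sum_{u\text{ of depth }j}w_ua_u,\qquad 0\le j\le H.$$
*Each sum has at most one nonzero term and is $(4/t)$-Lipschitz in $r$.*

*Proof.* At most one child of a node has $\Delta_v>0$, so each sum has at most one nonzero term. Each $w_u$ is $(2/t)$-Lipschitz, and at most two terms contribute to $z_j(r)-z_j(r')$. This gives the Lipschitz bound.

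The margin $\Delta_v$ is a continuous function of the parent's record. Define
$$F(z,y):=\sum_{u:\,\varphi_u(z)>0}\ \sum_{v\text{ child of }u}\min\Big\{\varphi_u(z),\ \tfrac1t\,\Delta_v\big(y/\varphi_u(z)\big)_+\Big\}\,a_v .$$
Each summand is continuous where $\varphi_u>0$ and has norm at most $\varphi_u(z)$, so $F$ is continuous everywhere. Finally, $z_0=a_{\rm root}$ and $z_{j+1}=F(z_j,g(r,z_j))$. □

**Proof of Theorem 3.** *(a)* Run the reasoner once for each of the $2^b$ bit strings, with its bits forced to that string. This is one phase of $2^bT$ calls. A final decoding recovers the true bits in order: given the first $i-1$ of them, the context that determines bit $i$ appears in any run with that prefix. It therefore recovers the true answer. Theorem 1(a) gives $2^bmT+1\ge C^H$.

For the upper bound, decode a best child after each of the first $b$ lookups. Then look up the $2^{H-b}-1$ internal nodes of the remaining subtree.

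*(b)* Run all $M$ seeds in one phase and output their $M$ answers. Proposition B.2 at $r=0$ gives an instance on which all of them fail.

For the converse, let $J$ be the least power of two with $J\ge C^2H/\delta$. For each depth and child slot, draw an independent uniform offset from $\{0,\gamma/J,\dots,(J-1)\gamma/J\}$. Apply Lemma C.1 with $t=1$. The node reached at a given depth is independent of the next level's offsets. Two of its children therefore tie with probability at most $C^2/J$. With probability at least $1-\delta$ no tie occurs, and then $z_H$ is a positive multiple of a leaf embedding. That leaf is $\gamma$-greedy because offsets differ by less than $\gamma$. Computing $z_H$ takes $H$ calls.

*(c)* Suppose $L\eta/2\le\nu$. Given $r$ with $\|r\|_\infty\le\gamma+\eta$, round it to a grid instance $\tilde r$ at distance at most $\eta/2$. Then $\|\tilde r\|_\infty\le1$, and the two response vectors differ by at most $\nu$. The answer on $r$ is thus $\gamma$-greedy for $\tilde r$, and hence $(\gamma+\eta)$-greedy for $r$. This contradicts Theorem 1(a) at the zero instance with tolerance $\gamma+\eta$. □

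**Proof of Theorem 4.** *(a)* Fix the seed. Taking all values of the bits gives a family of at most $2^bT$ thought functions, each $L$-Lipschitz, that includes every thought of the actual run. For a leaf $\ell$, define two events:

- $A_\ell$: the leaf is a goal, and some function in the family is within $1/4$ of $a_\ell$.
- $B_\ell$: some function in the family is within $3/8$ of $a_\ell$.

Embeddings are at distance at least one from each other, so $\sum_\ell\mathbb P(B_\ell)\le2^bT$.

Put $\kappa:=1/(8L)$, and let $\mathbf 1_\ell$ indicate the $H$ rewards on the path to $\ell$. Stability gives $A_\ell-\kappa\mathbf 1_\ell\subseteq B_\ell$. For $r\in A_\ell$, the Gaussian density at $r-\kappa\mathbf 1_\ell$ divided by the density at $r$ equals
$$\exp\big(\kappa\langle r,\mathbf 1_\ell\rangle-\kappa^2H/2\big)\ge\exp\big(\kappa H/2-\kappa^2H/2\big)\ge e^{\kappa H/4}.$$
Hence $\mathbb P(A_\ell)\le e^{-\kappa H/4}\,\mathbb P(B_\ell)$. Sum over leaves and average over the seed.

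*(b)* Rewards along the greedy path are independent maxima of $C$ standard Gaussians. Their mean is at least $1/\sqrt\pi>1/2$, so the greedy leaf is a goal with probability $1-o(1)$. Decoding each choice reaches it, and for fixed bits all thoughts are constant.

For $b=0$, use Lemma C.1 with zero offsets and $t=\delta/(C^2H)$. Two independent standard Gaussians differ by less than $t$ with probability at most $t$. So, with probability at least $1-\delta$, every margin on the greedy path is at least $t$. In that case $z_H$ equals the embedding of the greedy leaf. □

## D REMOVING DECODING

### D.1 Continuous weights on certificates

Assume the hypotheses of Theorem 5(a). For $S\subseteq\mathcal V$, let $[x]_S$ be the set of instances that agree with $x$ on $S$, and put
$$\operatorname{osc}_S(x):=\max_{[x]_S}f-\min_{[x]_S}f.$$
Let $J_x$ be the set of nodes touched by the given reasoner on $x$. Every instance in $[x]_{J_x}$ produces the same run. Thus $J_x$ is a *certificate*: $|J_x|\le D$ and $\operatorname{osc}_{J_x}(x)\le2\varepsilon$.

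For $E\subseteq\mathcal V\setminus S$ with $|E|\le2D$, define
$$\lambda_E(S,x):=c\,\min_{\substack{|J|\le D\\ J\cap E=\varnothing}}\ \min_{y\in[x]_S}\big(\operatorname{osc}_{S\cup J}(y)-2\varepsilon\big)_+,\qquad \Lambda(S,x):=\sum_E\lambda_E(S,x).$$
Choose the constant $c>0$ so that $\Lambda\le1$ everywhere. These functions depend on $x$ only through its records on $S$. They are continuous, because $K$ is a product and each extremum ranges over a fixed compact set of free coordinates.

**Lemma D.1.** *(i) If $\lambda_E(S,x)>0$, then $E$ meets $J_x\setminus S$. (ii) If $\Lambda(S,x)=0$, then $\operatorname{osc}_S(x)\le6\varepsilon$.*

*Proof.* (i) If $E$ misses $J_x$, then the choice $J=J_x$, $y=x$ gives $\lambda_E=0$. Also, $E$ is disjoint from $S$ by definition.

(ii) Let $y^+$ and $y^-$ maximize and minimize $f$ on $[x]_S$. Put $E:=(J_{y^+}\cup J_{y^-})\setminus S$. Since $\lambda_E=0$, there are $J$ disjoint from $E$ and $y\in[x]_S$ with $\operatorname{osc}_{S\cup J}(y)\le2\varepsilon$.

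Let $\tilde y^\pm$ equal $y^\pm$ on $E$ and $y$ elsewhere. These are instances because the problem is total. Both agree with $y$ on $S\cup J$, so $|f(\tilde y^+)-f(\tilde y^-)|\le2\varepsilon$. Each $\tilde y^\pm$ agrees with $y^\pm$ on $E\cup S\supseteq J_{y^\pm}$, so $|f(\tilde y^\pm)-f(y^\pm)|\le2\varepsilon$. Add the three bounds. □

### D.2 Proof of Theorem 5(a)

The reasoner averages over all candidate sets $E$ and reads only the nodes that receive large average weight. Few nodes can have large weight, and Lemma D.1(i) forces one of them to be a new node of $J_x$.

*The iteration.* Maintain a scale $s\ge0$ and weights $0\le w_u\le s$, starting from $s^0=1$ and $w^0=0$. For $S\subseteq\mathcal V$, let $\mu_S$ be the length of the set of $t\in[0,s)$ for which $\{u:w_u>t\}=S$. Explicitly,
$$\mu_S=\Big(\min_{u\in S}w_u-\max_{u\notin S}w_u\Big)_+,$$
where the empty minimum is $s$ and the empty maximum is $0$. Thus $\sum_S\mu_S=s$, and $\mu_S>0$ implies $S\subseteq\operatorname{supp}w$. One round computes
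$$s':=\sum_S\mu_S\Lambda(S,x),\qquad h_u:=\sum_S\mu_S\sum_{E\ni u}\lambda_E(S,x),$$
$$\beta_u:=(2Dh_u-s')_+,\qquad w'_u:=\min\{s',\,w_u+\beta_u\}.$$
Write $(s^i,w^i)$ for the state after $i$ rounds. All these quantities are continuous in $x$, and $s'\le s$.

*Sparsity.* We have $\sum_uh_u\le2Ds'$. If $s'=0$, then $\beta=0$. Otherwise $\beta_u>0$ requires $h_u>s'/(2D)$. In both cases $\beta$ has at most $q:=4D^2-1$ nonzero entries.

*Progress.* Call $u$ *full* if $w_u=s$. Suppose $s'>0$. Every $S$ with $\mu_S>0$ contains all full nodes. Lemma D.1(i) therefore gives
$$\sum_{u\in J_x\text{ not full}}h_u\ge s'.$$
Some such $u$ has $h_u\ge s'/D$, so $\beta_u\ge s'$ and $u$ becomes full. Full nodes remain full because $s'\le s$. Since $|J_x|\le D$, it follows that $s^{D+1}=0$.

Let $i\le D$ be the last index with $s^i>0$. At that state some $S$ has $\mu_S>0$, and $s^{i+1}=0$ forces $\Lambda(S,x)=0$. By Lemma D.1(ii),
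$$S\subseteq\operatorname{supp}w^i,\qquad\operatorname{osc}_S(x)\le6\varepsilon. \tag{D.1}$$

*The calls.* Fix an order on $\mathcal V$ and write $R(l)$ for the $l$-th element of a set $R$. In each of the first $D$ rounds, submit the thoughts
$$z_{n,l}:=\sum_{|R|=n}\Big(\min_{u\in R}\beta_u-\max_{u\notin R}\beta_u\Big)_+a_{R(l)},\qquad1\le l\le n\le q,$$
where the empty maximum is again $0$. They are continuous in $x$. For each $n$, at most one set $R$ has a positive coefficient. If $\beta\ne0$, then $R=\operatorname{supp}\beta$ has one. The responses therefore include a positive multiple of each record on $\operatorname{supp}\beta$, with the multiplier determined by $\beta$. The total number of calls is $Dq(q+1)/2\le8D^5$.

*The responses determine the thoughts.* We claim that two instances with the same responses through round $i$ have the same $(s^i,w^i)$ and the same records on $\operatorname{supp}w^i$. This is clear for $i=0$.

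Assume it for $i$. Only sets $S\subseteq\operatorname{supp}w^i$ contribute to the next update. So the two instances have the same $s^{i+1}$, $w^{i+1}$ and $\beta$, and the same thoughts in round $i+1$. If the responses in that round also agree, then their records agree on $\operatorname{supp}\beta$. Since $\operatorname{supp}w^{i+1}\subseteq\operatorname{supp}w^i\cup\operatorname{supp}\beta$, the claim follows.

Let $\Phi_i(x)$ be the vector of responses through round $i$, which is continuous in $x$. Each thought of round $i+1$ is continuous on $K$ and constant on the fibres of $\Phi_i$. Since $K$ is compact, $\Phi_i$ is a quotient map onto its image. The thought is therefore a continuous function of $\Phi_i(x)$, and Tietze's theorem extends this function to all response vectors. This defines a one-phase reasoner.

*The output.* By (D.1) and the claim, $f$ varies by at most $6\varepsilon$ on each fibre of $\Phi_D$. Let $f^+(y)$ and $f^-(y)$ be its maximum and minimum on the fibre over $y$. By compactness, $f^+$ is upper semicontinuous and $f^-$ is lower semicontinuous on $\Phi_D(K)$.

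On a metric space, if an upper semicontinuous function is at most a lower semicontinuous one, then a continuous function lies between them (Tong, 1952). Apply this to $f^+-3\varepsilon\le f^-+3\varepsilon$ and extend by Tietze's theorem. The resulting continuous output is within $3\varepsilon$ of $f$. □

### D.3 Proof of Theorem 5(b)

For rewards $r$ in $[-\gamma,0]$, define
$$\omega_\ell(r):=\min_v\big(1-(M_v-r_v)/\gamma\big)_+,$$
where $v$ ranges over the nonroot nodes on the path to $\ell$. This number is positive exactly for $\gamma$-greedy leaves, and equals one on a path of best children.

For $e\in\{0,1\}$, let the instance $x^e(r)$ have the internal records of Setting 1 and the leaf records $(e\,\omega_\ell(r),0,\dots,0)$. These instances form a compact set. Let $f$ be the largest first coordinate of a leaf record. It is continuous and equals $e$. Greedy descent followed by one leaf lookup computes it with $H+1$ calls.

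Now take a one-phase reasoner with $T$ calls and error below $1/2$. Use the rewards $r(p)$ from Proposition B.2 at the zero instance, where the subtree is the whole tree. Let $z_i(p)$ be the $i$-th thought on $x^0(r(p))$. It is continuous in $p$. Some thought must touch a $\gamma$-greedy leaf, since otherwise the run on $x^1(r(p))$ would be identical. Hence the sets
$$O_i:=\bigcup_\ell\{p\in U_\ell:\varphi_\ell(z_i(p))>0\},\qquad1\le i\le T,$$
cover $\mathcal S$. A thought touches at most one node, so each $O_i$ is a disjoint union of resolved sets. Lemma B.1 gives $T\ge C^H$. □
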